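# Nearly Tight Agreement Bounds for Bandits with Experts That Learn

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bandit problem with expert advice, agreement among the experts can substitute for a small action set. McMahan and Streeter [MS09] proved a regret bound of $\mathcal O(\sqrt{TS\log M})$ for $M$ experts and $T$ rounds, where $S$ measures how much the recommendations differ. Their recommendations are fixed in advance. We ask what agreement is worth when the experts are learning algorithms. We assume that one expert has regret at most $\psi(n)$ on any $n$ adaptively selected rounds, for a known $\psi$ that grows at least like $\sqrt n$ and at most linearly. To each set of permitted recommendations on a finite action set we attach a *covering cost* $\Lambda$. We give an algorithm with regret at most $\Lambda$, up to factors logarithmic in $T$ and $M$, however many actions there are. We also prove a lower bound of $\Omega(\min\{\Lambda,T\})$ for every such set and every $T\ge4$, provided $M\ge T$ and the experts may recommend two additional actions. The measures of agreement known for fixed experts no longer ensure $\sqrt T$ regret. For $\psi(n)=\sqrt n$, up to logarithms, the worst-case rate is $T^{2/3}$ under bounded $S$ and $T^{3/4}$ under bounded chi-squared capacity.

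## 1 Introduction

A system that must choose among many strategies can often test several at once. If two ad-selection schemes would show the same ad, one impression evaluates both. McMahan and Streeter [MS09] turned this observation into a regret bound in which an agreement parameter $S$ replaces the number of actions. Eldowa *et al.* [ECMR24] later replaced $S$ by a smaller quantity, the chi-squared capacity.

In the applications that motivate these bounds, the strategies are often learning algorithms, whose advice depends on the feedback they have received. As [MS09] point out, the bounds then compare the algorithm only with the advice that happened to be given. An expert that was denied the observations it needed may have given poor advice throughout.

For a fixed expert, shared data only has to support an estimate of its reward. For a learning expert it must also support training, and an action that the expert rarely takes may be the one it learns from. We show that the value of agreement in this setting is governed by a covering question:

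> Given $T$ draws from a mixture of the recommendations, and $R$ freely chosen actions, how many draws $n$ from a typical recommendation can be reproduced?

An expert with learning curve $\psi$ that is trained for $n$ rounds loses $\psi(n)/n$ per round. The covering cost $\Lambda$ is the smallest attainable value of $R+T\psi(n)/n$. Under the conditions in the abstract, it determines the minimax regret up to logarithmic factors for every set of recommendations. Table 1 lists some consequences.

| Recommendations | Fixed experts (known upper bound) | Learning experts (this paper) |
|---|---|---|
| $S\le T$ distinct deterministic actions | $\sqrt{ST}$ | $\sqrt{ST}$ |
| Independent binary choices, logits in the unit ball (worst dimension) | $\sqrt T$ | $\sqrt T\,e^{\Theta(\sqrt{\ln T})}$ |
| Expert $i$ tries its own action with probability $i^{-\theta}$, $\theta>1$ | $\sqrt T$ | $T^{(\theta+1)/(2\theta+1)}$ |
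| $S\le2$ (worst case) | $\sqrt T$ | $T^{2/3}$ |
| Chi-squared capacity at most 3 (worst case) | $\sqrt T$ | $T^{3/4}$ |

Table 1: Regret up to logarithmic factors, for $\psi(n)=\sqrt n$. The middle column follows from [MS09, ECMR24]. The last column gives matching upper and lower bounds. The lower bounds use at most $T$ experts and two additional actions.

Section 2 gives the model and the main result, and Section 3 derives Table 1. Section 4 discusses earlier work. The upper bound is proved in Section 5 and the lower bound in Section 6.

## 2 Preliminaries

Fix a finite action set $\mathcal A$ and a horizon $T\ge4$, and let $J=\lceil\log_2T\rceil$. An *instance* consists of contexts $x_1,\dots,x_T$ and reward distributions, all fixed in advance. The reward vectors $r_t\in[0,1]^{\mathcal A}$ are drawn independently, with means $\mu_t$. Point masses give the nonstochastic model of [MS09].

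On round $t$ the algorithm sees $x_t$, plays $a_t$, and observes $r_t(a_t)$. A *benchmark* is a sequence $b_1,\dots,b_T\in[0,1]$, unknown to the algorithm, and

$$\text{Regret}=\sum_t\big(b_t-r_t(a_t)\big).$$

For example, $b_t$ may be $\max_a\mu_t(a)$, the mean reward of a fixed policy, or the expected reward on round $t$ of an expert run alone.

**Learning Experts** An expert maps a history $h$ of (context, action, reward) triples and a context $x$ to a distribution $e(h,x)$ on actions. The algorithm has $M\ge2$ experts and may keep several histories for each. An expert is *confined to* a set $\mathcal E$ of distributions if all its recommendations lie in $\mathcal E$.

A regret bound for an expert run alone does not suffice to combine it with others [ALNS17]. We require a bound that survives the omission of rounds.

In a *thinned run*, an expert starts on some round with an empty history. Let $\mathcal F_{t-1}$ describe everything that happened before round $t$, including any outside randomness, with $r_t$ independent of $\mathcal F_{t-1}$. The expert is admitted to round $t$, written $\xi_t=1$, with an $\mathcal F_{t-1}$-measurable probability $\pi_t$. If admitted it takes an action $\tilde a_t$, where

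$$\Pr[\xi_t=1,\ \tilde a_t=a\mid\mathcal F_{t-1},r_t]=\pi_t\,e(h_t,x_t)(a).\tag{1}$$

Only admitted rounds are appended to its history $h_t$. For a given instance and benchmark, the expert is a *$\psi$-learner* if every thinned run satisfies

$$E\Big[\sum_t\xi_t\big(b_t-r_t(\tilde a_t)\big)\Big]\le\psi\Big(E\sum_t\xi_t\Big).\tag{2}$$

Throughout, $\psi(0)=0$, $\psi(1)\ge1$, $\psi(n)/\sqrt n$ is nondecreasing, and $\psi(n)/n$ is nonincreasing. Such a $\psi$ is continuous and nondecreasing. The main examples are $dn^\alpha$ with $d\ge1$ and $\alpha\in[1/2,1)$. Only one expert needs to satisfy (2), and only on the instance actually faced.

Guarantees for adaptively chosen contexts, such as those of EXP4 [ACBFS02] and linear UCB [APS11], give (2) after doubling. Suppose a method tuned for $n$ rounds has expected regret at most $dn^\alpha$ whenever at most $n$ rounds are admitted. Run it afresh on successive blocks of $1,2,4,\dots$ admitted rounds. Conditioning on the start of each block, summing, and applying Jensen's inequality gives (2) with $\psi(n)=4dn^\alpha$.

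**The Covering Cost** For nonnegative vectors $y,y'$ on $\mathcal A$, write $|y|=\sum_ay(a)$ and

$$\Delta(y,y')=\sum_a\max\{y(a)-y'(a),0\}.$$

This is the part of a demand $y$ that a supply $y'$ fails to meet. It is nonincreasing in $y'$, and for $\lambda\ge0$ and $u\in[0,1]$,

$$\Delta(\lambda y,\lambda y')=\lambda\Delta(y,y'),\qquad\Delta(uy,y')\le u\Delta(y,y').\tag{3}$$

For a finitely supported distribution $q$ on a nonempty set $\mathcal E$, let $p_q=E_{e\sim q}[e]$. We call $\mathcal E$ *$(n,R)$-coverable* if for every such $q$ there is a vector $z\ge0$ with $|z|\le R$ and

$$\Pr_{e\sim q}\big[\Delta(ne,\ Tp_q+z)\le1\big]\ge\tfrac12.$$

Every set is $(1,0)$-coverable. Coverability is preserved by decreasing $n$, increasing $R$, or passing to a subset. The *covering cost* is

$$\Lambda=\inf\Big\{R+\frac{T\psi(n)}n\ :\ 1\le n\le T,\ \ \mathcal E\text{ is }(n,R)\text{-coverable}\Big\}.$$

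By monotonicity,

$$\mathcal E\text{ is not }(n,R)\text{-coverable}\quad\Longrightarrow\quad\Lambda\ge\min\{R,\ T\psi(n)/n\}.\tag{4}$$

**Our Main Result** Let $\mathcal E^+$ consist of $\mathcal E$ and the point masses on two new actions. These two actions give an expert a way to use what it has learned. Define

$$V=\sup_{\text{experts}}\ \inf_{\text{algorithm}}\ \sup_{\text{instance, benchmark}}E[\text{Regret}].$$

The first supremum is over lists of $M$ experts confined to $\mathcal E^+$. The last is over instances and benchmarks for which at least one of them is a $\psi$-learner. Theorem 7 shows that for every $\mathcal E$ and every $M\ge T$,

$$10^{-6}\min\{\Lambda,T\}\ \le\ V\ \le\ 60\big(J^2+J\sqrt{\ln M}\big)\Lambda .$$

Since also $V\le T$, this determines $V$ within a factor $\mathcal O(\log^2T)$ when $M$ is polynomial in $T$. The upper bound (Theorem 4) needs neither $M\ge T$ nor the new actions, and it allows $\mathcal E$ to change from round to round. It uses the experts as black boxes. The lower bound holds even for algorithms that know the experts' code.

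## 3 Applications

We now evaluate $\Lambda$ for the sets in Table 1. In this section $\psi(n)=\sqrt n$, so $\Lambda=\inf\{R+T/\sqrt n\}$. Most of the lower estimates follow from (4) and one observation.

**Lemma 1** *Suppose $e_1,\dots,e_k\in\mathcal E$ and distinct actions $a_1,\dots,a_k$ satisfy $e_i(a_i)\ge\beta>0$ and $\frac1k\sum_le_l(a_i)\le\beta'$ for all $i$. Then for any $R>0$, the set $\mathcal E$ is not $(n,R)$-coverable with $n=(T\beta'+3R/k+1)/\beta$.*

**Proof:** Take $q$ uniform on the $e_i$. If $|z|\le R$, at least two thirds of the indices have $z(a_i)<3R/k$. For each of them, $ne_i(a_i)-Tp_q(a_i)-z(a_i)>1$. ■

**Deterministic and Low-Rank Advice** Suppose $\mathcal E$ spans a space of dimension at most $S$. This holds if the experts are deterministic and propose at most $S$ ads for a query. It always holds with $S=|\mathcal A|$.

Given $q$, let $B$ be the set of $e$ in its support that violate $e\le2Sp_q$. If $q(B)>1/2$, the conditional mean $p_B$ is at most $2p_q$. By Carathéodory's theorem, $p_B$ is a convex combination of at most $S$ members of $B$. One of them then satisfies $e\le Sp_B\le2Sp_q$, a contradiction. So $\mathcal E$ is $(T/(2S),0)$-coverable, and $\Lambda\le\sqrt{2ST}$.

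For $S\le T$ point masses, Lemma 1 with $k=S$, $\beta=1$, $\beta'=1/S$ and $R=T$ gives $\Lambda\ge\sqrt{ST/5}$.

**Rarely Explored Actions** Fix $\theta>1$. For $1\le i\le T$, let $e_i$ play action $i$ with probability $i^{-\theta}$, and action $0$ otherwise. Put $k=\lceil T^{1/(2\theta+1)}\rceil$.

For any $q$ we have $E_q\max_{a\le k}e(a)/p_q(a)\le k+1$, reading $0/0$ as $0$. With $n=T/(2k+2)$, Markov's inequality shows that at least half the mass of $q$ satisfies $ne\le Tp_q$ on the actions $0,\dots,k$. The other actions are covered by $z(i)=ni^{-\theta}$, at total cost $\mathcal O(Tk^{-\theta})$.

Conversely, apply Lemma 1 to $e_{k+1},\dots,e_{2k}$ with $\beta=(2k)^{-\theta}$, $\beta'=k^{-\theta-1}$ and $R=Tk^{-\theta}$. The resulting $n$ is $\mathcal O(T/k)$. Hence, with constants depending on $\theta$,

$$\Lambda=\Theta\big(T^{(\theta+1)/(2\theta+1)}\big).$$

**Bounded $S$** The parameter of [MS09] is $S=\sum_a\sup_{e\in\mathcal E}e(a)$. Their exploration vector, rescaled to $z(a)=n\sup_ee(a)$, shows that $\mathcal E$ is $(n,nS)$-coverable. For $S\le T$, taking $n=(T/S)^{2/3}$ gives $\Lambda\le2S^{1/3}T^{2/3}$.

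The lower estimate in the previous example remains valid at $\theta=1$. The distributions $e_{k+1},\dots,e_{2k}$ then have $S\le2$ and $\Lambda=\Omega(T^{2/3})$.

**Bounded Capacity** The capacity of [ECMR24] is $C=\sup_qE_q[\chi^2(e\,\|\,p_q)]$. At least half the mass of any $q$ satisfies $\sum_ae(a)^2/p_q(a)\le2C+1$. For such $e$,

$$\Delta(ne,Tp_q)\le n\Pr_{a\sim e}\Big[\frac{e(a)}{p_q(a)}>\frac Tn\Big]\le\frac{n^2(2C+1)}T.\tag{5}$$

Hence $\Lambda\le(2C+1)^{1/4}T^{3/4}$.

For a matching example take $T$ actions. Let $e_i$ play $i$ with probability $\beta=T^{-1/2}$, and a uniformly random action otherwise. All pairwise chi-squared divergences are at most $1/(1-\beta)+\beta\le3$, so $C\le3$ by convexity. Lemma 1 with $k=R=T$ and $\beta'=1/T$ gives $\Lambda\ge T^{3/4}/\sqrt5$.

**Many Independent Choices** Suppose an action is a page layout $a\in\{-1,1\}^m$, and $\mathcal E$ consists of the product distributions $e_w(a)\propto\exp(w\cdot a)$ with $\|w\|_2\le1$. Since $(\ln\cosh)''\le1$, pairwise KL divergences are at most $2$ and pairwise chi-squared divergences are at most $e^4$.

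Jensen's inequality gives $\ln(e_w/p_q)\le E_{w'\sim q}\ln(e_w/e_{w'})$. The right side is affine in $a$, with slope of norm at most $2$ and mean at most $2$ under $e_w$. By Hoeffding's inequality it exceeds $2+\sqrt{8\ln T}$ with probability at most $1/T$. The first inequality of (5) then shows that $\mathcal E$ is $(Te^{-2-\sqrt{8\ln T}},0)$-coverable. In every dimension, therefore,

$$\Lambda\le\sqrt T\,e^{1+\sqrt{2\ln T}}.$$

For the converse, take $k$ disjoint blocks of $L$ coordinates. Let $w_i$ equal $L^{-1/2}$ on block $i$ and zero elsewhere, and let $A_i=\{a:w_i\cdot a\ge\sqrt{\ln T}\}$. Write $\beta=e_{w_i}(A_i)$, and let $\beta'$ be the probability of $A_i$ under the uniform distribution. As $L\to\infty$, the two laws of $w_i\cdot a$ tend to $N(1,1)$ and $N(0,1)$. For large $T$, and then large $L$, we thus have $\beta'T\ge1$ and $\beta/\beta'\ge e^{\sqrt{\ln T}-1}$.

Choose $k\ge1/\beta'$, and let $B_i$ consist of the points of $A_i$ that lie in at most $2\beta'k$ other sets $A_l$. Independence of the blocks and Markov's inequality give $e_{w_i}(B_i)\ge\beta/2$. Each action lies in at most $3\beta'k$ of the $B_i$. So any supply of mass at most $2T$ gives less than $18\beta'T$ to at least two thirds of them. Thus $\mathcal E$ is not $(38T\beta'/\beta,\,T)$-coverable, and in high enough dimension $\Lambda=\Omega(\sqrt T\,e^{\sqrt{\ln T}/2})$.

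## 4 Related Work

For fixed experts, the bound of [MS09] was sharpened in [ECMR24, CEEO24]. Chase *et al.* [CIM25] proved the tight lower bound in terms of the numbers of actions and experts, against adaptive adversaries. These results measure regret against the advice actually given.

For learning experts, Maillard and Munos [MM11] obtained $T^{2/3}$ rates by adding uniform exploration to EXP4. Agarwal *et al.* [ALNS17] obtained an overhead of $\tilde{\mathcal O}(\sqrt{MT})$ under a stability condition, and asked whether the dependence on $M$ can be logarithmic. Pacchiano *et al.* [PPA+20] treat stochastic environments, also with polynomial dependence on $M$. Luo *et al.* [LZZZ22] obtain logarithmic dependence when suitable loss estimators can be designed for the base algorithms, and Kassraie *et al.* [KEKP23] obtain it for linear models. Feige *et al.* [FKT14] compete with finite-state policies that have no learning guarantee, where regret is nearly linear.

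Our bound is also logarithmic in $M$, but our subject is its dependence on the advice. To our knowledge, the published literature does not determine that dependence for learning experts.

Several of our tools are borrowed. Choosing exploration by a linear program comes from [MS09]. Replaying a learning algorithm by rejection sampling is used for offline evaluation in [LCLW11, DELL12]. The function $\Delta$ is the hockey-stick divergence, which governs approximate rejection sampling [BP23]. Copies of a learner trained at geometrically decreasing rates appear in [LMP18]. Bonuses that compensate a poorly served learner appear in [FGMZ20, LZZZ22]. Hiding information in reward values is a familiar lower-bound device; see [AKS11, ALNS17]. The new ingredients are the covering cost, the allocation in Lemma 2, and the dual construction in Lemma 5.

## 5 Algorithms and Analysis

Coverability says that a mixture can train half of its own components. Two difficulties remain. The good expert may be in the other half. Also, the half that is trained may depend on actions proposed by the untrained half, whose advice carries no guarantee.

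Our algorithm, LEXP (Figure 1), keeps $J$ copies of each expert. At each level, a linear program selects half of the remaining weight. It does so in such a way that the selected copies, with a little exploration, supply their own training data. The unselected weight passes to the next level, where copies are trained half as often. An expert whose weight reaches a deep level receives a bonus for the slower training. Little weight goes deep, so the average bonus is small.

---

**Algorithm LEXP**, with parameter $n\in[1,T]$

Set $\varepsilon=\psi(n)/n$, $\gamma=2^{-J}$, $\kappa=n/(4JT)$, $\kappa_j=2^{-j-1}\kappa$ and $\eta=\sqrt{n\ln M}/(4JT)$.

Start with weights $w_i=1$ and empty histories $h_{ij}$, for $1\le i\le M$ and $0\le j<J$.

On each round $t$:

1. Set $q_i=w_i/\sum_kw_k$, $u_i=1$ and $e_{ij}=e_i(h_{ij},x_t)$.
2. For $j=0,\dots,J-1$, let $(v,z_j)=\text{LP-Share}\big((2^jq_iu_i)_i,(e_{ij})_i\big)$. Set $\phi_{ij}=u_iv_i$, and then $u_i\leftarrow u_i-\phi_{ij}$.
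3. Set $f_i=\sum_j\phi_{ij}e_{ij}$ and $y=\sum_iq_if_i+\sum_j2^{-j}z_j+\gamma e_{1,0}$. Play $a_t\sim p=y/|y|$.
4. For each $(i,j)$, set $m_{ij}=\kappa_j\phi_{ij}e_{ij}$, $\Delta_{ij}=\Delta(m_{ij},p)$ and $\alpha_{ij}=\min\{1,m_{ij}(a_t)/p(a_t)\}$. With probability $\alpha_{ij}$, append $(x_t,a_t,r_t(a_t))$ to $h_{ij}$. If it is not appended, erase $h_{ij}$ with probability $\Delta_{ij}/(1-|m_{ij}|+\Delta_{ij})$.
5. Set $\hat\ell_i=(1-r_t(a_t))\sum_j\alpha_{ij}/\kappa_j$ and $c_i=\sum_j\phi_{ij}\min\{1,2^{j+1}\varepsilon\}$. Update $w_i\leftarrow w_i\exp(\eta(c_i-\hat\ell_i))$.

**Subroutine LP-Share**$(q,e)$ returns a solution of

$$\begin{aligned}\min_{v\in[0,1]^M,\ z\ge0}\quad&|z|\\ \text{subject to}\quad&\textstyle\sum_iq_iv_i=\frac12,\\ &\textstyle\Delta\big(\kappa v_ie_i,\ \sum_kq_kv_ke_k+z\big)\le\kappa v_i/n\quad\text{for all }i.\end{aligned}$$

Figure 1: Algorithm LEXP. Round subscripts are suppressed.

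---

With one slack variable for each expert and action, LP-Share is a linear program. It is always feasible: take $v_i=1/2$ and $z$ large. A round of LEXP thus needs $MJ$ calls to the experts and $J$ linear programs of size polynomial in $M$ and $|\mathcal A|$. The first lemma shows that these programs call for little exploration.

**Lemma 2** *If $q$ is a distribution and $\{e_1,\dots,e_M\}$ is $(n,R)$-coverable, then the value of LP-Share$(q,e)$ is at most $2R/T+\gamma$.*

**Proof:** We build a solution by raising the shares gradually. Each index has a height $\tau_i\in\{\gamma,2\gamma,4\gamma,\dots,1\}$, initially $\gamma$. Put $v_i=0$ if $\tau_i=\gamma$, and $v_i=\tau_i$ otherwise. Start with $z=\gamma\sum_kq_ke_k$. The heights and $z$ will only increase, so the supply $Y=\sum_kq_kv_ke_k+z$ only increases, and it always satisfies

$$Y\ge\sum_kq_k\tau_ke_k.$$

Initially all the $\Delta$ constraints hold, because $v=0$.

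Suppose that for some height $\tau<1$, the set $B=\{i:\tau_i=\tau\}$ has mass $q(B)\ge1/(2J)$. Apply coverability to $q$ conditioned on $B$, with mean $p_B$. We obtain $z_B$ with $|z_B|\le R$, and $B'\subseteq B$ with $q(B')\ge q(B)/2$, such that

$$\Delta(ne_i,\ Tp_B+z_B)\le1\qquad\text{for all }i\in B'.$$

Let $\lambda=\tau q(B)/T$. Add $\lambda z_B$ to $z$, and double the heights in $B'$.

The new supply is at least $\tau q(B)p_B+\lambda z_B=\lambda(Tp_B+z_B)$. Hence $\Delta(\lambda ne_i,Y)\le\lambda$ for $i\in B'$. The new shares of these indices satisfy

$$\kappa v_i=2\tau\kappa=\frac{\tau n}{2JT}\le\lambda n,$$

so (3) gives $\Delta(\kappa v_ie_i,Y)\le\kappa v_i/n$. The constraints of the other indices remain true because $Y$ has increased.

Repeat this step as long as possible, which is at most $MJ$ times. Each step adds at most $\tau q(B)R/T$ to $|z|$, and at least $\tau q(B)/2$ to $\sum_iq_i\tau_i$. The latter sum never exceeds one, so at the end $|z|\le\gamma+2R/T$.

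At that point each of the $J$ heights below one has mass less than $1/(2J)$. Therefore $\sum_iq_iv_i>1/2$. Scaling $v$ and $z$ down by a common factor gives equality, and by (3) it preserves the other constraints. ■

In LEXP, induction on $j$ shows that $\sum_iq_iu_i=2^{-j}$ on entering level $j$. The input to LP-Share is thus a distribution, and

$$\sum_iq_i\phi_{ij}=2^{-j-1},\qquad\sum_j\phi_{ij}\le1.\tag{6}$$

We use the following condition.

**(C)** For every $t$, the set of distributions that the experts can recommend in context $x_t$ is $(n,R)$-coverable.

Assume (C) and $R\le T/8$. By (6), Lemma 2 and $\gamma\le1/4$,

$$1\le|y|=1+\sum_j2^{-j}|z_j|\le1+4R/T+2\gamma\le2.\tag{7}$$

Now $y$ dominates $2^{-j}$ times the supply in the program at level $j$, and $p\ge y/2$. Applying both parts of (3) to that program's constraint gives

$$\Delta_{ij}\le\kappa_j\phi_{ij}/n.\tag{8}$$

The next lemma transfers an expert's guarantee to each of its copies.

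**Lemma 3** *Assume (C) and $R\le T/8$. If expert $i$ is a $\psi$-learner, then for each $j$,*

$$E\sum_t\phi_{ij}(b_t-e_{ij}\cdot\mu_t)\le8J\varepsilon T+\min\{1,2^{j+1}\varepsilon\}\,E\sum_t\phi_{ij}.$$

**Proof:** If the minimum equals one, the claim follows from $b_t-e_{ij}\cdot\mu_t\le1$. Assume it equals $2^{j+1}\varepsilon$.

Call round $t$ admitted if $h_{ij}$ is either extended or erased. If it is extended, put $\tilde a_t=a_t$. If it is erased, draw $\tilde a_t$, for the analysis only, with probabilities proportional to $\max\{m_{ij}-p,0\}$.

Given the past and $r_t$, an extension with action $a$ has probability $\min\{m_{ij}(a),p(a)\}$. The probability of no extension is $1-|m_{ij}|+\Delta_{ij}$, so an erasure has probability $\Delta_{ij}$. Adding the two cases, admission with $\tilde a_t=a$ has probability exactly

$$m_{ij}(a)=\kappa_j\phi_{ij}e_{ij}(a).$$

This is (1) with $\pi_t=\kappa_j\phi_{ij}$.

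Divide time into segments, ending one at each erasure. Conditional on a segment starting at a given round, it is a thinned run, with $\pi_t=0$ after it ends. The reward of the action drawn at an erasure is never needed, since the run stops there. So (2) applies to each segment, conditionally on its start.

The assumptions on $\psi$ give $\psi(N)\le\varepsilon\sqrt{nN}$ for $N\le n$, and $\psi(N)\le\varepsilon N$ for $N\ge n$. In both cases

$$\psi(N)\le\varepsilon(2^{-j}n+2^jN).$$

Let $\bar N=\kappa_jE\sum_t\phi_{ij}$ be the expected number of admitted rounds. By (8), the expected number of segments is at most $1+\bar N/n$. Summing (2) over the possible starting rounds, weighted by their probabilities, yields

$$\kappa_jE\sum_t\phi_{ij}(b_t-e_{ij}\cdot\mu_t)\le\varepsilon2^{-j}n\Big(1+\frac{\bar N}n\Big)+\varepsilon2^j\bar N\le\varepsilon2^{-j}n+2^{j+1}\varepsilon\bar N.$$

Dividing by $\kappa_j=2^{-j}n/(8JT)$ proves the lemma. ■

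**Theorem 4** *Let $1\le n\le T$. Suppose (C) holds and at least one expert is a $\psi$-learner. Then LEXP with parameter $n$ satisfies*

$$E[\text{Regret}]\le8R+10J^2\,\frac{T\psi(n)}n+8JT\sqrt{\frac{\ln M}n}.$$

**Proof:** If $R>T/8$ or $\ln M>n$, the right side exceeds $T$. Assume neither holds, so that $\eta\le1$. Let $i$ be the $\psi$-learner, and write $\ell_t(a)=1-\mu_t(a)$.

We have $c_k\in[0,1]$ and $\hat\ell_k\ge0$. Thus $\eta(c_k-\hat\ell_k)\le1$ and $(c_k-\hat\ell_k)^2\le c_k+\hat\ell_k^2$. Let $W$ be the final sum of the weights. The inequality $e^x\le1+x+x^2$, valid for $x\le1$, gives

$$\eta\sum_t(c_i-\hat\ell_i)-\ln M\le\ln\frac WM\le\sum_t\sum_kq_k\Big[\eta(c_k-\hat\ell_k)+\eta^2(c_k+\hat\ell_k^2)\Big].$$

Rearranging,

$$\underbrace{\sum_{t,k}q_k\hat\ell_k}_{\text{(I)}}\le\underbrace{\sum_t(\hat\ell_i-c_i)}_{\text{(II)}}+\underbrace{2\sum_{t,k}q_kc_k}_{\text{(III)}}+\underbrace{\frac{\ln M}\eta+\eta\sum_{t,k}q_k\hat\ell_k^2}_{\text{(IV)}}.\tag{9}$$

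Let $E_t$ denote expectation given the past. Then

$$E_t\hat\ell_k=\sum_j\kappa_j^{-1}\sum_a\min\{m_{kj}(a),p(a)\}\,\ell_t(a),$$

and so by (6) and (8),

$$f_k\cdot\ell_t-1/n\le E_t\hat\ell_k\le f_k\cdot\ell_t.\tag{10}$$

*Term (I).* By (7), $p\le y$, so $p\cdot\ell_t\le\sum_kq_kf_k\cdot\ell_t+4R/T+3\gamma$. Using (10) and $\gamma T\le1$,

$$E\sum_t(1-r_t(a_t))\le E[\text{(I)}]+T/n+4R+3.$$

*Term (II).* Since $\sum_j\phi_{ij}\le1$ and $b_t\le1$,

$$f_i\cdot\ell_t\le1-b_t+\sum_j\phi_{ij}(b_t-e_{ij}\cdot\mu_t).$$

Apply (10), and sum Lemma 3 over $j$. The bonus cancels the last term of that lemma, leaving

$$E[\text{(II)}]\le\sum_t(1-b_t)+8J^2\varepsilon T.$$

*Term (III).* By (6), $\sum_kq_kc_k\le J\varepsilon$. This term is at most $2J\varepsilon T$.

*Term (IV).* Since $\alpha_{kl}\le1$ and $\sum_{l\le j}\kappa_l^{-1}\le2\kappa_j^{-1}$,

$$\hat\ell_k^2\le2\sum_j\frac{\alpha_{kj}}{\kappa_j}\sum_{l\le j}\frac1{\kappa_l}\le4\sum_j\frac{\alpha_{kj}}{\kappa_j^2}.$$

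Also $E_t\alpha_{kj}\le\kappa_j\phi_{kj}$. Hence (6) gives $E_t\sum_kq_k\hat\ell_k^2\le4J/\kappa=16J^2T/n$. With our choice of $\eta$, this yields $E[\text{(IV)}]\le8JT\sqrt{(\ln M)/n}$.

Substituting into (9),

$$E[\text{Regret}]\le4R+3+T/n+(8J^2+2J)\varepsilon T+8JT\sqrt{(\ln M)/n}.$$

Finally, $1\le T/n\le\varepsilon T$, and $2J+4\le2J^2$ because $J\ge2$. ■

## 6 Lower Bounds

We now show that any failure of coverability can be turned into regret. By duality, such a failure provides each of several recommendations with an event that it triggers within $\mathcal O(n)$ draws. The event of a randomly chosen recommendation is hard to trigger, either by following the advice or by choosing actions freely.

**Lemma 5** *Let $n\ge1$ and $0<R\le T$, and suppose $\mathcal E$ is not $(n,R)$-coverable. Then for some $1\le K\le T$ there are $e_1,\dots,e_K\in\mathcal E$ and $g_1,\dots,g_K\in[0,1]^{\mathcal A}$ such that, with $\bar g=\frac1K\sum_ig_i$,*

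$$e_i\cdot g_i\ge\frac1{16n},\qquad e_i\cdot\bar g\le\frac{600}T,\qquad\bar g(a)\le\frac{600}R\qquad\text{for all }i\text{ and }a.$$

**Proof:** Let $q$ be a distribution for which coverability fails. Consider families $g=(g_e)$ indexed by its support, with $g_e\in[0,1]^{\mathcal A}$ and $ne\cdot g_e\le1$. For $z\ge0$ with $|z|\le R$, define

$$F(g,z)=E_{e\sim q}\Big[ne\cdot g_e-\tfrac12(Tp_q+z)\cdot g_e\Big].$$

Fix $z$ and put $Y=Tp_q+z$. More than half the mass of $q$ has $\Delta(ne,Y)>1$. For such an $e$, the set $B=\{a:ne(a)>Y(a)\}$ satisfies $ne(B)>Y(B)+1$. So $g_e=\mathbf 1_B/(ne(B))$ is admissible, and it makes the bracket at least $1/2$. Taking $g_e=0$ for the other $e$ gives $F\ge1/4$.

The function $F$ is affine in each argument, and both domains are polytopes. By the minimax theorem, a single $g$ has $F(g,z)\ge1/4$ for all $z$. Put $G=E_q[g_e]$, and let $z$ place mass $R$ on a maximizer of $G$. We obtain

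$$E_q[ne\cdot g_e]\ge\tfrac14,\qquad Tp_q\cdot G+R\max_aG(a)\le\tfrac32.\tag{11}$$

It remains to reduce the number of distributions and to make these bounds hold for each one. Draw $e_1,\dots,e_T$ independently from $q$, and set

$$H=\frac1T\sum_ig_{e_i},\qquad g_i(a)=g_{e_i}(a)\,\mathbf 1\{H(a)\le24/R\}.$$

By (11), $E[H(a)\mid e_i]\le1/T+G(a)\le3/R$. Given $e_i$, each action is therefore removed with probability at most $1/8$. The variable $ne_i\cdot g_i\in[0,1]$ thus has mean at least $7/32$, so it is at least $1/16$ with probability at least $5/32$.

Similarly, $E[e_i\cdot H]\le1/(nT)+p_q\cdot G\le3/T$. So $e_i\cdot H\le48/T$, except with probability at most $1/16$.

Each index passes both tests with probability at least $3/32>1/11$. Fix an outcome in which at least $T/11$ indices pass, and keep only those. Their average satisfies $\bar g\le11H\,\mathbf 1\{H\le24/R\}$, which gives the last two claims. ■

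**Theorem 6** *Let $n\ge1$ and $0<R\le T$, and suppose $\mathcal E$ is not $(n,R)$-coverable. There is a list of at most $T$ experts confined to $\mathcal E^+$ with the following property. For every algorithm there is an instance, with benchmark $b_t=\max_a\mu_t(a)$, on which one expert is a $\psi$-learner and*

$$E[\text{Regret}]\ge\frac1{40000}\min\Big\{R,\ \frac{T\psi(n)}n\Big\}.$$

**Proof:** Take $e_i$, $g_i$ and $\bar g$ from Lemma 5, and call the new actions $+$ and $-$. Set

$$\delta=\frac1{20000}\min\Big\{\frac RT,\frac{\psi(n)}n\Big\},\qquad\rho(a)=2\delta T\,\bar g(a),$$

with $\rho=\bar g=0$ on the new actions. We regard $\rho(a)$ as the price of action $a$. Lemma 5 gives $\rho(a)\le0.06$ and $e_i\cdot\rho\le1200\delta$. Fix an injection $\mathrm{code}:\{+,-\}^T\to(0,\delta]$.

*The instance.* Draw an index $i^*\in\{1,\dots,K\}$ and a sign sequence $\sigma\in\{+,-\}^T$, uniformly and independently. The context is $x_t=t$. Action $\sigma_t$ pays $1/2+\delta$, and the opposite sign pays $1/2-\delta$.

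An action $a\in\mathcal A$ normally pays $1/2-\rho(a)$. With probability $g_{i^*}(a)$, independently across rounds and actions, it pays $1/2-\rho(a)-\mathrm{code}(\sigma)$ instead. We then say that it *reveals* $\sigma$. All rewards lie in $[0,1]$, and none exceeds $b_t=1/2+\delta$.

*The experts.* Expert $i$ recommends $e_i$ until its history contains a reward that reveals $\sigma$. From then on it recommends $\sigma_t$. This description does not depend on the draw of $(i^*,\sigma)$.

Consider a thinned run of expert $i^*$, with $N$ admitted rounds. An admitted round on which it still recommends $e_{i^*}$ has conditional expected regret at most

$$\delta+e_{i^*}\cdot\rho+\delta\le1202\delta.$$

Such a round reveals $\sigma$ with probability at least $1/(16n)$, so the expected number of these rounds is at most $16n$. Later rounds have no regret. The expected regret of the run is therefore at most

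$$1202\delta\min\{EN,16n\}\le\frac{\psi(n)}n\min\{EN,n\}\le\psi(EN).$$

Thus expert $i^*$ is a $\psi$-learner for every $(i^*,\sigma)$.

*The algorithm.* By conditioning on its internal randomness, we may take the algorithm to be deterministic. Let $a_t^\circ$ be the action it would play if no reward ever revealed $\sigma$. This depends only on $\sigma_1,\dots,\sigma_{t-1}$. Let $\tau$ be the first round with $\sum_{t\le\tau}\rho(a_t^\circ)\ge\delta T$, and let $\tau=T$ if there is none. The event $\{\tau\ge t\}$ also depends only on $\sigma_1,\dots,\sigma_{t-1}$.

In this hypothetical run, playing a sign has conditional expected regret $\delta$, and playing $a\in\mathcal A$ has regret $\delta+\rho(a)$. Its regret through round $\tau$ thus has expectation

$$E\Big[\delta\tau+\sum_{t\le\tau}\rho(a_t^\circ)\Big]\ge\delta T.\tag{12}$$

Now condition on $\sigma$, and average over $i^*$ and the rewards. The probability that some $a_t^\circ$ with $t<\tau$ reveals $\sigma$ is at most

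$$\sum_{t<\tau}\bar g(a_t^\circ)=\frac1{2\delta T}\sum_{t<\tau}\rho(a_t^\circ)<\frac12.$$

If none does, the real run plays the same actions through round $\tau$, and it incurs at least as much regret on those rounds. No round ever has negative regret. By (12), the expected regret is at least $\delta T/2$. Some value of $(i^*,\sigma)$ attains this average. ■

Combining the two theorems gives the result announced in Section 2.

**Theorem 7** *Let $\mathcal E$ be any nonempty set of distributions on a finite action set, let $\psi$ be as in Section 2, and let $M\ge T\ge4$. The minimax regret $V$ for $M$ experts confined to $\mathcal E^+$, at least one of them a $\psi$-learner, satisfies*

$$10^{-6}\min\{\Lambda,T\}\le V\le60\big(J^2+J\sqrt{\ln M}\big)\Lambda,$$

*where $\Lambda$ is the covering cost of $\mathcal E$.*

**Proof:** For the upper bound, suppose $\mathcal E$ is $(n,R)$-coverable with $1\le n\le T$. Each of the two new point masses is also $(n,R)$-coverable on its own. We claim that the union $\mathcal E^+$ of these three sets is $(n/6,2R)$-coverable.

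Given $q$, start with $z=0$ and nothing marked. While more than half the mass of $q$ is unmarked, one of the three sets has an unmarked part $B$ with $q(B)>1/6$. Apply coverability to $q$ conditioned on $B$, add $q(B)z_B$ to $z$, and mark the members that are covered. Since $p_q\ge q(B)p_B$, (3) shows that they satisfy $\Delta(\frac n6e,\,Tp_q+z)\le1$. Each step marks mass at least $q(B)/2$ and costs at most $q(B)R$. So $|z|\le2R$ at the end, which proves the claim.

Apply Theorem 4 with $n'=\max\{1,n/6\}$. Since $1/\sqrt{n'}\le\psi(n')/n'\le6\psi(n)/n$, we get

$$V\le16R+\big(60J^2+48J\sqrt{\ln M}\big)\,T\psi(n)/n.$$

Taking the infimum over $(n,R)$ gives the upper bound.

For the lower bound put $R=\min\{\Lambda,T\}/3$. Suppose first that $\psi(T)<R$. Since $T\psi(1)>R$, continuity gives an $n\in(1,T)$ with $T\psi(n)/n=R$. As $2R<\Lambda$, the set $\mathcal E$ is not $(n,R)$-coverable. Theorem 6, with experts repeated to make $M$ in all, gives $V\ge R/40000$.

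If instead $\psi(T)\ge R$, use the instance of Theorem 6 with $\delta=R/T\le1/3$, no prices and no revealing rewards. An expert that always recommends a fixed member of $\mathcal E$ has regret $\delta\,EN\le\psi(EN)$ on any thinned run. Every algorithm has expected regret $\delta T=R$ on average over $\sigma$, so $V\ge R$. ■

## 7 Conclusions

For experts whose learning guarantee survives the omission of rounds, the covering cost measures how much their agreement is worth. With at least $T$ experts and two additional actions, it gives the minimax regret up to logarithmic factors for every set of recommendations. The $\sqrt{ST}$ rate of [MS09] carries over to deterministic learners. For randomized learners the rate also depends on the rare actions in their advice, and it can be polynomially worse.

The lower bound is a worst case over learning experts, and it uses real-valued rewards of high precision. Particular families of learners may be easier to combine. Three questions remain open: the exact logarithmic factors, the analogous result for learning curves below $\sqrt n$, and whether LEXP can be implemented without listing the actions.
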